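# POLYNOMIAL UPPER AND LOWER BOUNDS IN THE ORDER FOR ADAPTIVE CONTROL OF WELL-CONDITIONED SISO SYSTEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kumar's adaptive controller treats each parameter vector of a linear system of order $p$ as an "expert," and its error bound grows in proportion to $p$. We ask how much the order really costs.

We consider single-input single-output systems $Ay=Bu+w$ of order at most $p$. We assume that the largest and smallest values of $(|A|^2+|B|^2)^{1/2}$ on the closed unit disk have ratio at most a known number $\kappa$. The system may be unstable and nonminimum phase, with unknown delay and unknown sign of gain. We give a controller whose $\ell_2$ gain is at most $(64p)^{O(1+\ln\kappa)}$.

Conversely, for every $\kappa>\sqrt e$, the worst case gain of every controller grows at least as a positive power of $p$. For large $\kappa$ the exponent is at least a constant times $\ln\kappa/\ln\ln\kappa$. This lower bound already holds for the noise-free response to one known input pulse. For that response there is a threshold, since it can be bounded independently of $p$ when $\kappa$ is close to 1.

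**Key words.** Adaptive Control, Learning Theory, Transient Performance, Nonminimum Phase Systems

**AMS(MOS) subject classifications.** 93C40, 93B36, 68Q32

## 1. Introduction

Kumar [12] brought the method of learning from experts [13] into adaptive control. For an ideal minimum phase system of order $p$, he bounded the sum of the normalized prediction errors through the volume of a small ball of good experts. His bound is therefore proportional to the number $2p$ of parameters. A normalized error of unit size can multiply the signals by a constant, so such a bound allows transients that are exponential in $p$.

Here we study how the best achievable transient depends on the order, without the minimum phase assumption. This is an instance of Zames's question of how the performance of adaptation is tied to the complexity of the uncertainty [18]. We work with single-input single-output systems whose "condition number," defined in Section 2, is at most a known $\kappa$. If such a system were known, it could be controlled with a gain depending only on $\kappa$. Any dependence on $p$ is thus a cost of learning. We prove three results.

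1. A gain polynomial in $p$ is achievable under arbitrary square summable disturbances. The controller tolerates linear time-invariant unmodeled dynamics of a size that depends only on $\kappa$. Once the signals dominate the disturbance, it changes its expert only $\log_2p+O(1)$ times (Theorem 1).
2. For $\kappa>\sqrt e$, polynomial growth is unavoidable. Hence no controller has a uniformly finite gain over all orders. For large $\kappa$, the upper and lower exponents agree up to a factor $O(\ln\ln\kappa)$ (Theorem 2).
3. The lower bound comes from a noise-free pulse test. In that test, the order costs nothing if $\kappa$ is close enough to 1 (Theorem 3).

The second result separates control from prediction. Our systems have $\|\theta^\circ\|\le\kappa$. In the absence of noise, the projection algorithm therefore keeps the sum of the squared normalized prediction errors below $\kappa^2$, whatever the order [8].

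Finite gain adaptive controllers go back to Cusumano and Poolla [6]; see also Vinnicombe [17]. Buchstaller and French [3], Rantzer [14], and Sun and Jadbabaie [16] give bounds based on finite families of models. A family covering our class to a small fixed accuracy has a size exponential in $p$. Ho [11] has recently solved a first order minimax problem exactly. For state space systems, Chen and Hazan [5] showed that the cost can be exponential in the dimension. Chen, Ghai, Hazan and Megretski [4] obtained an exponential gain for fully actuated, fully observed systems, and left the underactuated and partially observed cases open. We know of no earlier upper bound for our class that is subexponential in $p$, and of no earlier lower bound that is unbounded in $p$.

Several tools are borrowed. Probes that dominate the past appear in [4, 5], and closed loop identification through coprime factors appears in [9]. The lower bound combines the Rudin–Shapiro recursion [15] with Riesz products, and with the imitation of a martingale by widely separated frequencies, as in Bourgain [2].

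## 2. System Description

The system is

$$y(t)=\phi^T(t-1)\theta^\circ+w(t),\qquad t\ge0,$$

where $\phi(t-1):=(y(t-1),\dots,y(t-p),u(t-1),\dots,u(t-p))^T$ and $\theta^\circ:=(a_1,\dots,a_p,b_1,\dots,b_p)^T$. Signals are real and vanish for $t<0$. A controller is any rule that chooses $u(t)$ from $y(0),\dots,y(t)$.

We identify a signal $f$ with the power series $\sum_tf(t)x^t$. Thus $f\equiv g \bmod x^t$ means that $f$ and $g$ agree before time $t$. We write $|\cdot|$ for the Euclidean norm, $\|f\|_2$ for the $\ell_2$ norm, and $\|f\|_{2,t}$ for the $\ell_2$ norm over $[0,t)$. The symbol $\|f\|_\infty$ always denotes the $H^\infty$ norm, the supremum of $|f|$ on the open unit disk. Note that $\|f\|_2\le\|f\|_\infty\le\sum_t|f(t)|$.

With $z:=(y,u)^T$, the system becomes

$$R^\circ z=w,\qquad R^\circ:=(A^\circ,-B^\circ),\quad A^\circ:=1-\sum_ia_ix^i,\quad B^\circ:=\sum_ib_ix^i. \tag{2.1}$$

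The *order* of a row $R=(A,-B)$ of this form is its degree. Its *condition number* is

$$\max_{|x|\le1}|R(x)|\Big/\min_{|x|\le1}|R(x)|.$$

Fix $\kappa\ge1$. An *expert* is such a row, of any order, with condition number at most $\kappa$. Let $\Theta(p,\kappa)$ be the set of experts of order at most $p$, where $p\ge1$. We assume only that $R^\circ\in\Theta(p,\kappa)$.

Since $|R(0)|=1$, an expert satisfies $1/\kappa\le|R|\le\kappa$ on the disk. The lower bound excludes near cancellation of an unstable pole. Some bound of this kind is needed even for a known system, because a linear time-invariant controller with gain $g$ from $w$ to $z$ forces $|R^\circ|\ge1/g$.

The corona theorem, with Wolff's estimate [7, Ch. VIII], states that an analytic row of length two with $\delta\le|R|\le1$ on the disk has an analytic right inverse of norm $O(\delta^{-4})$. So there is an absolute constant $c_0\ge3$ such that, with

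$$\gamma:=c_0\kappa^4,$$

each expert has a column $Q=(Q_1,Q_2)^T$ with $RQ=1$ and $\|Q\|_\infty\le\gamma$. Taking real parts of the coefficients makes $Q$ real. Fix one such $Q$ for each expert, and set

$$G:=(B,A)^T,\qquad K:=(-Q_2,Q_1).$$

All of $R,Q,G,K$ have norm at most $\gamma$. Since $RQ=KG=1$ and $RG=KQ=0$, we have $QR+GK=I$. Also $Q_1(0)=1$, so prescribing $(Kz)(t)$ always determines $u(t)$ causally.

We compare an expert $R$ with $R^\circ$ through the scalar polynomial $\Delta:=R^\circ G=-RG^\circ$. For every two-component signal $f$,

$$\Delta f=GR^\circ f-G^\circ Rf, \tag{2.2}$$

$$f=GKf+QRQ^\circ R^\circ f-Q\Delta K^\circ f. \tag{2.3}$$

The first identity follows by multiplying out. For the second, substitute $f=Q^\circ R^\circ f+G^\circ K^\circ f$ in the last term of $f=GKf+QRf$.

We use two measures of performance. The *optimal gain* is

$$\Gamma(p,\kappa):=\inf_{\text{controllers}}\ \sup_{R^\circ\in\Theta(p,\kappa)}\ \sup_{0\ne w\in\ell_2}\frac{\|z\|_2}{\|w\|_2}.$$

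It also covers the ideal system of [12], since a nonzero initial regressor acts as a disturbance with $\|w\|_2\le\kappa|\phi(-1)|$.

In the *pulse test*, $w=0$ and $u(0)=1$. The controller knows this, takes over at time 1, and may randomize. Let $V(p,\kappa)$ be the infimum over controllers of $\sup_{R^\circ\in\Theta(p,\kappa)}(E\|z\|_2^2)^{1/2}$. Then

$$V(p,\kappa)\le1+\kappa\Gamma(p,\kappa)\le(1+\kappa)\Gamma(p,\kappa). \tag{2.4}$$

Indeed, a controller with finite gain chooses $u(0)=0$ when $y(0)=0$. Adding a unit pulse to its input amounts to the disturbance $w=B^\circ$, and $\|B^\circ\|_2\le\kappa$. Finally, $\Gamma\ge1$ because $y(0)=w(0)$.

## 3. A New Adaptive Controller

Let $1\le\Lambda\le\infty$ be a design parameter. We measure signals by

$$\|f\|_*:=\inf\{\|g\|_\infty+\Lambda\|h\|_2:\ f=g+h\},\qquad \|f\|_{*,t}:=\inf\{\|\tilde f\|_*:\ \tilde f\equiv f \bmod x^t\},$$

with $h=0$ required if $\Lambda=\infty$. The quantity $\|f\|_{*,t}$ is finite, is nondecreasing in $t$, and depends only on values before time $t$. We regard $\|Rz\|_{*,t}$ as the "loss" of expert $R$ at time $t$. Set

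$$N:=24\gamma^5,\qquad H:=500\gamma^{10},\qquad \Omega:=3\gamma^2H=1500\gamma^{12}.$$

Apply $u=0$ before the first time $t_0$ at which $\|z\|_{*,t_0}>0$. From then on, work in stages. At the start $t_k$ of stage $k$, put $Z_k:=\|z\|_{*,t_k}$ and proceed as follows.

(i) Choose an expert $R_k$ of least order such that

$$\|R_kz\|_{*,t_k}\le2Z_{k-1}. \tag{3.1}$$

If $k=0$, or if no expert qualifies, take $R_k=(1,0)$.

(ii) Choose a signal $\bar v_k\equiv K_kz \bmod x^{t_k}$ with $\|\bar v_k\|_*\le2\gamma Z_k$. This is possible since $\|K_kz\|_{*,t_k}\le\gamma Z_k$. Add a probing pulse to it:

$$v_k:=\bar v_k+NZ_kx^{t_k}.$$

Note that $\|v_k\|_*\le2NZ_k$.

(iii) For $t\ge t_k$, apply the input that gives

$$(K_kz)(t)=v_k(t). \tag{3.2}$$

The next stage starts at the first time $t_{k+1}$ with $\|z\|_{*,t_{k+1}}>HZ_k$. If there is no such time, $t_{k+1}:=\infty$.

By construction, $K_kz\equiv v_k \bmod x^t$ for every finite $t\le t_{k+1}$. Two choices of $\Lambda$ are of interest.

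**Example 1.** If $p$ is known, take $\Lambda=2\sqrt p$. Then $\|w\|_*\le2\sqrt p\,\|w\|_2$, and we will obtain a bound on $\Gamma(p,\kappa)$. □

**Example 2.** Take $\Lambda=\infty$. The controller then needs no bound on the order, and we will obtain a bound in terms of $\|w\|_\infty\le\sum_t|w(t)|$. □

## 4. The Analysis

We will show that a stage of length $\ell$ reveals the first $\ell$ lags of the system well enough for the next stage to last at least $2\ell$ steps.

The following properties are immediate from the definition:

$$\|f\|_{2,t}\le\|f\|_{*,t},\qquad \|Ff\|_{*,t}\le\|F\|_\infty\|f\|_{*,t},\qquad \|x^\ell f\|_{*,t+\ell}\le\|f\|_{*,t}.$$

Correcting one coefficient of a nearly optimal extension also gives

$$\|f\|_{*,t+1}\le2\|f\|_{*,t}+|f(t)|. \tag{4.1}$$

**Lemma 1.** *Let $\Delta$ be a scalar polynomial, $t\ge0$, and $1\le\ell\le\Lambda^2$. There is a $\Delta_0\equiv\Delta \bmod x^\ell$ with $\|\Delta_0\|_\infty\le\|x^t\Delta\|_{*,t+\ell}$. If $\deg\Delta\le2p$ and $\ell=4p$, then also $\|\Delta\|_\infty\le3\|\Delta_0\|_\infty$.*

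*Proof.* Let $f=g+h\equiv x^t\Delta \bmod x^{t+\ell}$. The matrix $(f(t+i-j))_{0\le i,j<\ell}$ is the lower triangular Toeplitz matrix formed from the first $\ell$ coefficients of $\Delta$. The contribution of $g$ is a submatrix of the operator of multiplication by $g$, so its norm is at most $\|g\|_\infty$. The contribution of $h$ has Frobenius norm at most $\sqrt\ell\,\|h\|_2$. Hence the matrix has norm at most $\|x^t\Delta\|_{*,t+\ell}$.

By the Carathéodory–Fejér theorem [1], the norm of this matrix equals the least $H^\infty$ norm of a function with the same first $\ell$ coefficients. This gives $\Delta_0$, which can be taken real.

For the last claim, recall that the Fejér multipliers $(1-j/n)_+$ do not increase the $H^\infty$ norm. The multiplier $2(1-j/(4p))_+-(1-j/(2p))_+$ equals 1 for $j\le2p$ and 0 for $j\ge4p$. It therefore maps $\Delta_0$ to $\Delta$. □

For the rest of this section, let $4p\le\Lambda^2$ and $W:=\|w\|_*<\infty$. We allow unmodeled dynamics, replacing (2.1) by

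$$(R^\circ+U)z=w,\qquad U(0)=0,\qquad \|U\|_\infty\le1/\Omega, \tag{4.2}$$

where $U$ is an analytic row. Call stage $k$ *informative* if $Z_k\ge W$. Since $Z_{k+1}>HZ_k$, every stage after an informative one is informative.

**Lemma 2.** *For finite $t\le t_{k+1}$, we have $\|z\|_{*,t}\le\Omega\max\{Z_k,W\}$. If stage $k$ is informative, then also $\|R^\circ z\|_{*,t}\le2Z_k$.*

*Proof.* For $t_k\le t<t_{k+1}$ we have $\|z\|_{*,t}\le HZ_k$. Note that $\|R^\circ+U\|_\infty\le\gamma$. From (4.2), (3.2) and the Cauchy–Schwarz inequality,

$$|y(t)|\le W+\gamma HZ_k,\qquad |u(t)|\le2NZ_k+\gamma(HZ_k+|y(t)|).$$

By (4.1),

$$\|z\|_{*,t+1}\le(2+2\gamma+\gamma^2)HZ_k+(1+\gamma)W+2NZ_k\le\Omega\max\{Z_k,W\}.$$

The second claim follows from $R^\circ z=w-Uz$. □

**Lemma 3.** *Suppose stage $k$ is informative and $t_{k+1}<\infty$. Let $\ell_k:=\min\{t_{k+1}-t_k,4p\}$ and $\Delta:=R^\circ G_{k+1}$. Then*

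$$\Delta=\Delta_0+x^{\ell_k}\Delta_1,\qquad \|\Delta_0\|_\infty\le\frac1{2\gamma^2},\qquad \|\Delta_1\|_\infty\le2\gamma^2.$$

*If $\ell_k=4p$, one can take $\Delta_1=0$.*

*Proof.* By Lemma 2, $R^\circ$ passes the test (3.1) at time $t_{k+1}$. Hence $R_{k+1}$ passes it too, and has order at most $p$. So $\deg\Delta\le2p$, and (2.2) gives $\|\Delta z\|_{*,t_{k+1}}\le4\gamma Z_k$. Multiplying by $K_k$, we obtain $\|\Delta v_k\|_{*,t_{k+1}}\le4\gamma^2Z_k$. Since $\|\Delta\|_\infty\le\gamma^2$,

$$NZ_k\|x^{t_k}\Delta\|_{*,t_{k+1}}\le4\gamma^2Z_k+\|\Delta\bar v_k\|_*\le(4\gamma^2+2\gamma^3)Z_k\le4\gamma^3Z_k.$$

Lemma 1 now provides $\Delta_0\equiv\Delta \bmod x^{\ell_k}$ with $\|\Delta_0\|_\infty\le1/(6\gamma^2)$, and then $\|\Delta_1\|_\infty=\|\Delta-\Delta_0\|_\infty\le2\gamma^2$. If $\ell_k=4p$, Lemma 1 also gives $\|\Delta\|_\infty\le1/(2\gamma^2)$, so $\Delta$ itself can serve as $\Delta_0$. □

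**Lemma 4.** *Under the assumptions of Lemma 3, $t_{k+2}-t_{k+1}>2\ell_k$. If $\ell_k=4p$, then $t_{k+2}=\infty$.*

*Proof.* Write $Z:=Z_{k+1}$ and $\ell:=\ell_k$. Apply (2.3) with $R=R_{k+1}$ and $f=z$. For finite $t$ with $t_{k+1}\le t\le t_{k+2}$, Lemmas 2 and 3 give

$$\|z\|_{*,t}\le2\gamma NZ+2\gamma^3Z+\tfrac12\|z\|_{*,t}+2\gamma^4\|z\|_{*,t-\ell}.$$

Hence

$$\|z\|_{*,t}\le100\gamma^6Z+4\gamma^4\|z\|_{*,t-\ell}. \tag{4.3}$$

If $t\le t_{k+1}+\ell$, the right side is at most $104\gamma^6Z$. If $t\le t_{k+1}+2\ell$, it is therefore at most $(100\gamma^6+416\gamma^{10})Z\le HZ$. No such $t$ can be $t_{k+2}$. If $\ell=4p$, the last term of (4.3) is absent, and the stage never ends. □

**Theorem 1.** *Let $R^\circ\in\Theta(p,\kappa)$ and $4p\le\Lambda^2$, and let the system be (2.1), or more generally (4.2). The controller of Section 3 gives*

$$\|z\|_2\le(64p)^{\log_2\Omega}\,\|w\|_*,\qquad \Omega=1500\,c_0^{12}\kappa^{48}.$$

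*In particular, for an absolute constant $c$,*

$$\Gamma(p,\kappa)\le(64p)^{48\log_2\kappa+c}.$$

*Proof.* If no stage starts, then $z=0$. Otherwise $z\equiv(w,0)^T \bmod x^{t_0}$, so $0<Z_0\le W$. If no stage is informative, there are finitely many stages, and $\|z\|_{*,t}\le HW$ for all $t$.

Otherwise, let $k_0$ be the first informative stage. By Lemma 2, $Z_{k_0}\le\Omega W$. By Lemma 4, the stage lengths from then on at least double until one reaches $4p$, and the following stage never ends. So, with $J:=\lceil\log_24p\rceil$, there is no stage beyond $k_0+J+1$. Repeated use of Lemma 2 gives $\|z\|_{*,t}\le\Omega^{J+3}W$ for all $t$, and $J+3\le\log_2(64p)$. The bound on $\Gamma$ follows from Example 1. □

## 5. A Lower Bound

In the pulse test the controller observes only the ratio $B/A$, so a common factor of $A$ and $B$ is invisible to it. We build a system by alternating two operations. The first adds a long-delayed "echo," which amplifies the signals at frequencies where $|R|$ has room to increase. The second multiplies by a random common factor, which restores room at some frequencies and uses it up at others. The controller cannot tell which frequencies were favored until the next echo arrives.

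Fix $\kappa>\sqrt e$. We can then choose $\nu>1$ and $0<\mu<1$ with

$$\nu(1+4\mu)<2\ln\kappa. \tag{5.1}$$

Put $r_*:=\nu(1+2\mu)$. The first lemma describes one step at one frequency.

**Lemma 5.** *There exist a number $g>1$, a real polynomial $\beta(\rho)$, real polynomials $s_1(\rho,X),\dots,s_4(\rho,X)$ with $s_\sigma(\rho,0)=1$, and strictly positive cosine polynomials $\pi_1,\dots,\pi_4$ on the unit circle with sum 1, having the following properties. For $0<r\le r_*$, $\rho=e^{-r}$ and $|X|\le1$, define $r'$ by*

$$e^{-r'}=\rho\,\big(1+\beta(\rho)^2|X|^2\big)\,|s_\sigma(\rho,X)|^2.$$

*Then $r'\le\nu(1+4\mu)$. If $|X|=1$, then $0<r'\le r_*$ and*

$$\big(1+\beta(\rho)^2\big)(r'/r)^\nu\ge4g\,\pi_\sigma(X). \tag{5.2}$$

*Proof.* Let $\chi_1,\dots,\chi_4$ be the polynomials $\pm\mu X$ and $\pm\mu X^2$, and let $\lambda_\sigma:=1+\operatorname{Re}\chi_\sigma$. At each point of the circle, the four numbers $\lambda_\sigma$ have average 1 and are not all equal. Since $\nu>1$, strict convexity and compactness give

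$$\tfrac14\sum_\sigma\lambda_\sigma^\nu\ge g_0>1.$$

We first use functions that are not polynomials. With $\bar r:=\min\{r,\nu\}$, take

$$\beta=(e^{r-\bar r}-1)^{1/2},\qquad s_\sigma=\exp(-\bar r\chi_\sigma(X)/2).$$

On the disk, $r'\le r+\mu\nu\le\nu(1+3\mu)$. On the circle, $r'=\bar r\lambda_\sigma\le\nu(1+\mu)$, and

$$(1+\beta^2)(r'/r)^\nu=e^{r-\bar r}(\bar r/r)^\nu\lambda_\sigma^\nu\ge\lambda_\sigma^\nu,$$

because $e^{r-\nu}\ge(r/\nu)^\nu$.

The functions $\beta/(1-\rho)$ and $(s_\sigma-1)/((1-\rho)X)$ extend continuously to $e^{-r_*}\le\rho\le1$, $|X|\le1$. The second is a uniformly convergent power series in $X$ whose coefficients are real and continuous in $\rho$. Replace both by real polynomials within distance $\epsilon$.

This changes $\beta$ and $s_\sigma$ by at most $\epsilon(1-\rho)\le\epsilon r$, and so changes $r'$ by $O(\epsilon r)$, uniformly. On the circle the original ratio $r'/r$ is at least $(1-\mu)\nu/r_*$. Hence both $r'$ and $1+\beta^2$ change there by factors $1+O(\epsilon)$.

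Finally, let the $\pi_\sigma$ be Fejér means, of one high order, of the positive even functions $\lambda_\sigma^\nu/\sum_\tau\lambda_\tau^\nu$. They are positive, sum to 1, and satisfy $4g_0\pi_\sigma\le(1+\epsilon)\lambda_\sigma^\nu$. For small $\epsilon$ all the claims follow. □

We now construct the systems. For a pair $F=(A,B)$ of real polynomials, define the Laurent polynomials

$$F^\perp(x):=(-B(1/x),A(1/x)),\qquad \rho_F(x):=A(x)A(1/x)+B(x)B(1/x).$$

On the unit circle, $\rho_F=|F|^2$, and $F^\perp$ is orthogonal to $F$ with the same length.

Let $q$ be a large even integer, and let $D_k:=q^k$. Given $\sigma_1,\dots,\sigma_n\in\{1,2,3,4\}$, start from $F_0:=(e^{-\nu/2},0)$. Writing $\rho_k:=\rho_{F_k}$, define recursively

$$\Phi_k(x,X):=s_{\sigma_k}(\rho_{k-1},X)\big[F_{k-1}+X\beta(\rho_{k-1})F_{k-1}^\perp\big],\qquad F_k(x):=\Phi_k(x,x^{D_k}). \tag{5.3}$$

Let $d$ bound the total degrees of $\beta$ and the $s_\sigma$.

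**Lemma 6.** *There is a $q_0$, independent of $n$ and of the $\sigma_k$, such that the following holds for even $q\ge q_0$. Each $F_k$ is a polynomial of degree at most $(d+2)D_k$. With $X=x^{D_k}$, the two factors in (5.3) are polynomials congruent to $1$ and to $F_{k-1}$, respectively, modulo $x^{D_k/2}$. On the unit circle, $r_k:=-\ln\rho_k$ lies in $(0,r_*]$. On the closed disk, $1/\kappa\le|F_n|\le1$.*

*Proof.* Write $\Phi_k=\sum_{j=0}^{d+1}C_j(x)X^j$, where $C_0=F_{k-1}$. By induction, the powers of $x$ in the $C_j$, and in each factor of (5.3), are at most

$$e_k:=(2d+1)(d+2)D_{k-1}$$

in absolute value. For large $q$ we have $e_k\le D_k/2$. This proves the claims about degrees and congruences.

For $|x|=1$ and $|X|\le1$, orthogonality gives $|\Phi_k(x,X)|^2=e^{-r'}$, where $r'$ is obtained from $r=r_{k-1}(x)$ as in Lemma 5. By induction, $0<r_k\le r_*$. Hence $|F_k|\le1$ on the disk. Since $|\Phi_k|\le1$ when $|x|=|X|=1$, we also have $|C_j|\le1$ on the circle.

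It remains to bound $|F_n|$ from below at $x=(1-\tau)\zeta$, where $|\zeta|=1$ and $0<\tau\le1$. Let $k$ be the largest index in $\{0,\dots,n\}$ with $\tau D_k\le\sqrt q$. For $j>k$, the difference $F_j-F_{j-1}$ is bounded by 2 and divisible by $x^{D_j/2}$. So

$$|F_n(x)-F_k(x)|\le\sum_{k<j\le n}2e^{-\tau D_j/2}\le\sum_{i\ge0}2\exp(-q^{i+1/2}/2),$$

which tends to 0 as $q\to\infty$.

If $k=0$, then $|F_k|=e^{-\nu/2}$. If $k\ge1$, then $\tau e_k=O(q^{-1/2})$. Bernstein's inequality, applied to the polynomial $x^{e_k}C_j$, gives $|C_j(x)-C_j(\zeta)|=O(q^{-1/2})$. Therefore

$$|F_k(x)|\ge|\Phi_k(\zeta,x^{D_k})|-O(q^{-1/2})\ge e^{-\nu(1+4\mu)/2}-O(q^{-1/2}).$$

By (5.1), in both cases $|F_n(x)|\ge1/\kappa$ once $q$ is large. □

Write $F_n=(A_n,B_n)$. Note that $F_n(0)=F_0$. For an integer $L\ge1$, our test system is

$$A^\circ:=(e^{\nu/2}A_n)^L,\qquad B^\circ:=(e^{\nu/2}B_n)^L. \tag{5.4}$$

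It has $A^\circ(0)=1$, $B^\circ(0)=0$, and order at most $L(d+2)q^n$. Since

$$2^{1-L}|F_n|^{2L}\le|A_n|^{2L}+|B_n|^{2L}\le|F_n|^{2L}, \tag{5.5}$$

its condition number is at most $2^{(L-1)/2}\kappa^L$. The choice $L=1$ will give the bound for every $\kappa>\sqrt e$. Large $L$ will give large exponents.

**Lemma 7.** *Let $g_1:=g$, and $g_L:=g^{L/2}/4$ for $L\ge2$. There are real polynomials $h_1,\dots,h_4$, of degree at most $m=O(L)$, such that on the unit circle*

$$\sum_\sigma|h_\sigma|^2=1,\qquad (4g\pi_\sigma)^L\ge4g_L|h_\sigma|^2.$$

*For every signal $f$ and all positive integers $D$ and $T>mD$,*

$$\sum_\sigma\|h_\sigma(x^D)f\|_{2,T}^2\ge\|f\|_{2,T-mD}^2. \tag{5.6}$$

*Proof.* By the Fejér–Riesz theorem, a nonnegative cosine polynomial is the squared modulus of a real polynomial of the same degree. So it suffices to construct $P_\sigma=|h_\sigma|^2$. For $L=1$, take $P_\sigma=\pi_\sigma$.

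For $L\ge2$, draw $ML$ independent samples from the distribution $(\pi_1(X),\dots,\pi_4(X))$. Let $P_\sigma(X)$ be the probability that $\sigma$ is the most frequent value, with ties broken by index. The $P_\sigma$ are nonnegative cosine polynomials of degree $O(ML)$ with sum 1.

We need $(4g\pi_\sigma)^L\ge g^{L/2}P_\sigma$. This is clear where $\pi_\sigma\ge1/(4\sqrt g)$. Elsewhere, Hoeffding's inequality gives

$$P_\sigma\le\exp\big(-ML(1-g^{-1/2})^2/8\big)\le(\min\pi_\sigma)^L$$

for a large $M$ independent of $L$, which is again enough.

For (5.6), let $f_\sigma$ be the truncation of $h_\sigma(x^D)f$ to $[0,T)$. Since $\sum_\sigma h_\sigma(x^{-D})h_\sigma(x^D)=1$, the sequence $\sum_\sigma h_\sigma(x^{-D})f_\sigma$ agrees with $f$ before time $T-mD$. By the Cauchy–Schwarz inequality on the circle, its squared norm is at most $\sum_\sigma\|f_\sigma\|_2^2$. □

**Lemma 8.** *Let $q\ge\max\{q_0,2m+1\}$ be even, and let $\sigma_1,\dots,\sigma_n$ be independent and uniformly distributed. In the pulse test on (5.4), every deterministic controller has*

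$$E\|z\|_2^2\ge c_1^L\,g_L^{\,n},\qquad c_1:=\tfrac12e^{-\nu}(1+2\mu)^{-\nu}.$$

*Proof.* We first remove the common factors. Let

$$S_k:=\prod_{j\le k}s_{\sigma_j}(\rho_{j-1},x^{D_j}),\qquad \tilde F_k=(\tilde A_k,\tilde B_k):=F_k/S_k,\qquad T_k:=D_{k+1}/2.$$

Since $S_k(0)=1$, the quotient is a well defined power series. By (5.3), $\tilde F_k$ depends only on $\sigma_1,\dots,\sigma_{k-1}$. By Lemma 6, $\tilde F_n\equiv\tilde F_k \bmod x^{T_k}$.

Put $v:=u/\tilde A_n^L$. Then $u=\tilde A_n^Lv$, $y=\tilde B_n^Lv$, and $v(0)\ge1$. The transfer function is $(\tilde B_n/\tilde A_n)^L$ and the controller is causal. Consequently,

$$v \bmod x^{T_k}\ \text{ depends only on }\sigma_1,\dots,\sigma_{k-1}. \tag{5.7}$$

Let $\Psi_k:=\prod_{j\le k}h_{\sigma_j}(x^{D_j})$, with $\Psi_0=1$. By (5.7), we may fix $\sigma_1,\dots,\sigma_{k-1}$ and apply (5.6) to $f=\Psi_{k-1}v$, with $D=D_k$ and $T=T_k$. Since $T_k-mD_k\ge T_{k-1}$,

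$$E\|\Psi_kv\|_{2,T_k}^2\ge\tfrac14E\|\Psi_{k-1}v\|_{2,T_{k-1}}^2.$$

Hence

$$E\|\Psi_nv\|_{2,T_n}^2\ge4^{-n}. \tag{5.8}$$

Next, on the unit circle, (5.2) telescopes to

$$|\tilde F_n|^2=e^{-\nu}\prod_{k=1}^n\big(1+\beta(\rho_{k-1})^2\big)\ge e^{-\nu}\Big(\frac{r_0}{r_n}\Big)^\nu\prod_{k=1}^n4g\,\pi_{\sigma_k}(x^{D_k}).$$

Here $r_0/r_n\ge1/(1+2\mu)$.

Suppose $z\in\ell_2$. Since $R^\circ z=0$, we have $u/A^\circ=K^\circ z\in\ell_2$. As $v$ is a polynomial multiple of $u/A^\circ$, also $v\in\ell_2$. From (5.5) and Lemma 7, almost everywhere on the circle,

$$|z|^2\ge c_1^L(4g_L)^n|\Psi_nv|^2.$$

Parseval's identity gives $\|z\|_2^2\ge c_1^L(4g_L)^n\|\Psi_nv\|_{2,T_n}^2$. This last inequality holds trivially if $z\notin\ell_2$. Taking expectations and using (5.8) completes the proof. □

**Theorem 2.** *For every $\kappa>\sqrt e$, there are $\alpha(\kappa)>0$ and $c(\kappa)>0$ such that, for all $p$,*

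$$(1+\kappa)\Gamma(p,\kappa)\ge V(p,\kappa)\ge c(\kappa)\,p^{\alpha(\kappa)}.$$

*For all sufficiently large $\kappa$, one can take $\alpha(\kappa)\ge c'\ln\kappa/\ln\ln\kappa$, where $c'>0$ is absolute.*

*Proof.* The first inequality is (2.4). For a randomized controller, apply Lemma 8 to each value of its random seed and average. Some fixed choice of $\sigma_1,\dots,\sigma_n$ then has $E\|z\|_2^2\ge c_1^Lg_L^n$.

Suppose $g_L>1$, and take the largest $n$ with $L(d+2)q^n\le p$. Small values of $p$ are covered by $V\ge1$. We obtain the asserted bound for condition number $2^{(L-1)/2}\kappa^L$, with

$$\alpha=\frac{\ln g_L}{2\ln q}.$$

The choice $L=1$ proves the first claim.

For the second, carry out the construction with 2 in place of $\kappa$, so that $g$, $d$ and $q_0$ are absolute constants. Take $L=\lfloor\log_3\kappa\rfloor$. The condition number is at most $2^{(L-1)/2}2^L\le3^L\le\kappa$. We can choose $q=O(L)$, while $\ln g_L=\frac L2\ln g-\ln4$. So $\alpha$ is at least a constant times $L/\ln L$ for large $L$. □

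## 6. Condition Numbers Close to One

Some restriction on $\kappa$ is needed in the lower bound for $V$. Let $I_k:=[2^k,2^{k+1})$. Write $\|\cdot\|_{I_k}$ for the $\ell_2$ norm over $I_k$, and $z_k$ for the truncation of $z$ to $[0,2^k)$. In this section $C$ denotes absolute constants, and primes denote derivatives in $x$.

**Lemma 9.** *For every expert $R$, every two-component signal $z$, and every $n$,*

$$\sum_{k<n}\|Rz_k\|_{I_k}^2\le C(\kappa^2-1)\|z\|_{2,2^n}^2.$$

*Proof.* Put $\eta^2:=\kappa^2-1$. At every point of the disk, the Poisson integral of $|R|^2$ exceeds $|R|^2$ by at most $\eta^2$. Thus both entries of $R$ have Garsia norm at most $\eta$, and so have BMO norm at most $C\eta$. We use three standard consequences [7, Ch. IV and VI; 10].

(a) The Hankel matrix of the coefficients of $R-R(0)$ has norm at most $C\eta$.

(b) For every $f\in\ell_2$, $\iint_{|x|<1}|R'|^2|f|^2(1-|x|^2)\,d\mathrm{Area}\le C\eta^2\|f\|_2^2$.

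(c) On the disk, $(1-|x|)|R'(x)|\le C\eta$.

We may assume that $z$ vanishes from time $2^n$ on. The operation $f\mapsto xf'$ multiplies $f(t)$ by $t$. So the product rule gives

$$\|Rz_k\|_{I_k}\le2^{-k}\|R\,xz_k'\|_{I_k}+2^{-k}\|xR'z\|_{I_k}+2^{-k}\|xR'(z-z_k)\|_{I_k}.$$

By (a), the first term is at most $C\eta2^{-k}\|xz_k'\|_2$, and

$$\sum_k4^{-k}\|xz_k'\|_2^2=\sum_tt^2|z(t)|^2\sum_{k:\,2^k>t}4^{-k}\le\tfrac43\|z\|_2^2.$$

The squares of the second terms sum to at most $4\sum_{t\ge1}t^{-2}|(R'z)(t-1)|^2$. This is at most $C\eta^2\|z\|_2^2$, by (b) and Parseval's identity.

For the third term, weight time $t$ by $a^{t-2^k}$, where $a:=1-2^{-k-1}$. On $I_k$ these weights lie between $1/2$ and 1. Applying (c) on the circle $|x|=a$ bounds the term by $C\eta\|z\|_{I_k}$. Squaring and summing over $k$ gives the claim. □

**Theorem 3.** *There is a $\kappa_1>1$ and a single deterministic controller that gives $\|z\|_2^2\le2$ in the pulse test, for every system of any order with condition number at most $\kappa_1$.*

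*Proof.* At time $2^k$, choose any expert $R_k$ with $R_kz\equiv0 \bmod x^{2^k}$. The true system qualifies. Since $u(0)=1$, (2.2) shows that $\Delta=R^\circ G_k$ is divisible by $x^{2^k}$.

Put $f:=z-z_k$, and choose the inputs on $I_k$ so that $K_kf\equiv0 \bmod x^{2^{k+1}}$. Both $\Delta$ and $f$ are divisible by $x^{2^k}$, so (2.3) gives

$$f\equiv Q_kR_kQ^\circ R^\circ f \mod x^{2^{k+1}}.$$

Also $R^\circ f=-R^\circ z_k$, and this signal vanishes before time $2^k$. Hence $\|z\|_{I_k}\le\gamma^3\|R^\circ z_k\|_{I_k}$. By Lemma 9,

$$\|z\|_{2,2^n}^2\le1+C\gamma^6(\kappa^2-1)\|z\|_{2,2^n}^2.$$

For $\kappa$ close enough to 1, the last coefficient is at most $1/2$. Let $n\to\infty$. □

## 7. Concluding Remarks

For each fixed $\kappa>\sqrt e$, we have shown that $\ln\Gamma(p,\kappa)$ is of exact order $\ln p$ as $p\to\infty$. In both bounds, the cost is one constant factor for each geometric scale of delays between 1 and $p$.

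Since $V$ is nondecreasing in $\kappa$, Theorems 2 and 3 give a critical value $\kappa_c\in(1,\sqrt e]$. Below it $\sup_pV(p,\kappa)$ is finite, and above it that supremum is infinite. We have not determined $\kappa_c$, or whether $\Gamma(p,\kappa)$ is also bounded in $p$ for $\kappa$ near 1. A factor $\ln\ln\kappa$ separates our two exponents. Finally, step (i) of the controller is a nonconvex search, and we make no claim of computational efficiency.

## REFERENCES

[1] M. Bakonyi and T. Constantinescu, *Schur's Algorithm and Several Applications*, Longman, 1992.

[2] J. Bourgain, *Some remarks on Banach spaces in which martingale difference sequences are unconditional*, Ark. Mat., 21 (1983).

[3] D. Buchstaller and M. French, *Robust stability for multiple model adaptive control: Part II, gain bounds*, IEEE Trans. Automat. Control, 61 (2016).

[4] X. Chen, U. Ghai, E. Hazan and A. Megretski, *Robust online control with model misspecification*, arXiv:2107.07732.

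[5] X. Chen and E. Hazan, *Black-box control for linear dynamical systems*, Conference on Learning Theory, 2021.

[6] S. J. Cusumano and K. Poolla, *Adaptive control of uncertain systems: a new approach*, American Control Conference, 1988.

[7] J. B. Garnett, *Bounded Analytic Functions*, revised first edition, Springer, 2007.

[8] G. C. Goodwin and K. S. Sin, *Adaptive Filtering, Prediction and Control*, Prentice-Hall, 1984.

[9] F. Hansen, G. Franklin and R. Kosut, *Closed-loop identification via the fractional representation: experiment design*, American Control Conference, 1989.

[10] V. V. Peller, *Hankel Operators and Their Applications*, Springer, 2003.

[11] D. Ho, *Consistent model chasing is minimax optimal: the exact value of scalar adversarial adaptive control under large parametric uncertainty*, arXiv:2608.13651.

[12] P. R. Kumar, *An adaptive controller inspired by recent results on learning from experts*, in Adaptive Control, Filtering, and Signal Processing, IMA Vol. Math. Appl. 74, Springer, 1995.

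[13] N. Littlestone and M. K. Warmuth, *The weighted majority algorithm*, Inform. and Comput., 108 (1994).

[14] A. Rantzer, *Minimax adaptive control for a finite set of linear systems*, arXiv:2011.10814.

[15] W. Rudin, *Some theorems on Fourier coefficients*, Proc. Amer. Math. Soc., 10 (1959).

[16] H. Sun and A. Jadbabaie, *Online learning for supervisory switching control*, arXiv:2603.14762.

[17] G. Vinnicombe, *Examples and counterexamples in finite $L_2$-gain adaptive control*, Mathematical Theory of Networks and Systems, Leuven, 2004.

[18] G. Zames, *Adaptive control: towards a complexity-based general theory*, Automatica, 34 (1998).
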